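# When Is the Logic of Begin, After, and Later Maximal? A Dichotomy for MSO-Definable Classes of Countable Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fragment $AB\bar B\bar L$ of Halpern and Shoham's interval logic HS is a maximal decidable one over strongly discrete linear orders. Over other orders its maximality depends on the extension $A\bar AB\bar B$, which has so far been studied one class of orders at a time. We settle the question for all classes of countable linear orders definable in monadic second-order logic (MSO). Satisfiability of $A\bar AB\bar B$ is decidable over such a class if and only if the class has none of three obstructions, which we call traps. Whether it has one can be decided from its defining sentence. For instance, the logic is decidable over scattered orders and over the orders $\mathbb Q+n$, but undecidable over the orders $n+\mathbb Q$, where $n$ ranges over finite orders. For every such class with orders of unbounded size, we then determine all decidable fragments of HS that contain $AB\bar B\bar L$.

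## 1 Introduction

Interval temporal logics evaluate formulas at periods of time. The reference formalism is Halpern and Shoham's HS [13], which has a modality for each of Allen's relations [1]. HS is undecidable, and much of the work on it asks which fragments are decidable and how the answer depends on the underlying order. Classifications have been obtained for particular classes, such as the strongly discrete orders [4] and the rationals [5].

Bresolin, Sala, and Sciavicco [8] proved that $AB\bar B\bar L$ is EXPSPACE-complete over strongly discrete orders and that it is maximal there. Decidability was later extended to all, dense, and discrete orders [7]. Maximality is more delicate, because of the modality $\langle\bar A\rangle$, which defines $\langle\bar L\rangle$. Montanari, Puppis, and Sala showed that $A\bar AB\bar B$ is decidable over finite orders and undecidable over $\mathbb N$ and $\mathbb Z$ [16]. It was expected in [8] that any infinite chain would cause undecidability. However, the logic turned out to be decidable over $\mathbb Q$ and over the class of all linear orders [17].

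In this paper we identify the property of time that separates these cases. Let $\mathcal C$ be the class of countable models of an MSO sentence. We prove that $A\bar AB\bar B$, in the strict semantics, is decidable over $\mathcal C$ exactly when $\mathcal C$ has no *trap*. Informally, a trap allows a formula to rely on one of the following:

- a finite sequence of arbitrary length, followed by an infinite stretch of time;
- a true copy of $\omega$;
- a true copy of the reverse order $\omega^*$.

The criterion is decidable, and it gives the results of [16, 17] just quoted as special cases. It also gives cases that, to our knowledge, are new, including decidability over scattered orders.

The copying of columns goes back to the contraction method of [8], and the comparison of rows by a well-quasi-order to [16, 17]. Our undecidability proofs use lossy counters, as in [12, 15, 16]. We rely on the algebraic theory of countable words [9, 10, 14, 18], and on the idea of replacing second-order properties by first-order schemes, as in [11]. The new ingredients are the criterion, an algebra of nonstandard instances that decides it, and a calculus that turns a nonstandard model into a model in $\mathcal C$.

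Section 2 introduces the logic and the traps. Section 3 proves decidability in the absence of traps, and Section 4 proves undecidability in their presence. Section 5 classifies the fragments containing $AB\bar B\bar L$, and Section 6 lists some remaining questions.

## 2 The logic $A\bar AB\bar B$ and its classes of orders

### 2.1 Syntax, semantics, and compass structures

An *interval* of a linear order is a pair $[x,y]$ with $x<y$. It is related to $[x',y']$ as follows.

| $A$ | $L$ | $B$ | $E$ | $D$ | $O$ |
|---|---|---|---|---|---|
| $y=x'$ | $y<x'$ | $x=x'$, $y'<y$ | $x<x'$, $y'=y$ | $x<x'$, $y'<y$ | $x<x'<y<y'$ |

A bar denotes the converse. Formulas are built from proposition letters by Boolean connectives and modalities $\langle R\rangle$, and a fragment is named by its modalities. A model assigns an arbitrary set of letters to each interval. The formula $\langle R\rangle\alpha$ holds at an interval if $\alpha$ holds at some $R$-related interval. A formula is *satisfiable over* $\mathcal C$ if it holds at some interval of a model whose order is in $\mathcal C$. Unless stated otherwise, orders and words are countable, possibly finite.

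Fix an $A\bar AB\bar B$-formula $\varphi$. An *atom* consists of five sets of subformulas: the *observed* ones and, for each of the four relations $R$, the *$R$-requests*. The observed set respects the Boolean connectives, and it contains a subformula $\langle R\rangle\alpha$ exactly when $\alpha$ is an $R$-request.

A *compass structure* labels intervals with atoms, so that the $R$-requests of each interval are the formulas observed at its $R$-related intervals. By induction on formulas, $\varphi$ is satisfiable over an order iff some compass structure on that order observes $\varphi$. *Column* $x$ consists of the intervals starting at $x$. The *shading* of $y$ is the set of atoms of the intervals ending at $y$.

### 2.2 Terms, instances, and traps

An order is *discrete* if every non-last point has an immediate successor and every non-first point has an immediate predecessor.

**Definition 1.** *Terms* and their *instances* are defined as follows.

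- The instance of $0$ is the empty order, and the instance of $1$ is a single point.
- An instance of $t+u$ is an instance of $t$ followed by an instance of $u$.
- An instance of $t^\omega$ is a sum of instances of $t$ along **any** discrete order with a first point and no last point. Instances of $t^{\omega^*}$ are symmetric.
- An instance of the *shuffle* $\{t_1,\dots,t_n\}^\eta$ is a sum along $\mathbb Q$, partitioned into $n$ dense sets, with instances of $t_j$ at the points of the $j$-th set.

Different summands may be different instances. A class *meets* a term if it contains one of its instances.

We write $nu$ for $u+\dots+u$, and we put $f=1^\omega+1^{\omega^*}$. The instances of $f$ are the infinite discrete orders with both endpoints. An instance of $1^\omega$ is an instance of $f^\omega$ iff it has no final segment of type $\omega$, and symmetrically for $\omega^*$. A term is *infinite* if its instances are. A *context* $K$ is a term with one occurrence of a hole $\square$. The hole may have many copies in an instance.

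**Definition 2.** A class $\mathcal C$ has a *trap* if one of the following holds for some context $K$.

- **(I)** For some terms $u,z$ with $z$ infinite, $\mathcal C$ meets $K[nu+z]$ for all $n\ge1$, but does not meet $K[u^\omega+u^{\omega^*}+z]$.
- **(II)** $\mathcal C$ meets $K[1^\omega]$ but not $K[f^\omega]$.
- **(III)** $\mathcal C$ meets $K[1^{\omega^*}]$ but not $K[f^{\omega^*}]$.

### 2.3 The algebra of instances

A *$\circledast$-monoid* is a set with an associative product on all countable words, which we write additively. We use two results of Carton, Colcombet, and Puppis [9].

First, a set of countable words is MSO-definable iff it is recognized by a finite $\circledast$-monoid, effectively. Emptiness of such a set is decidable. A nonempty one contains a word built from letters by sums, $\omega$-powers, $\omega^*$-powers, and shuffles.

Second, consider a finite monoid $(+,0)$ with operations $\omega,\omega^*$ and an operation $\eta$ on nonempty subsets. It extends uniquely to a $\circledast$-monoid if it satisfies the following axioms.

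1. $(a+b)^\omega=a+(b+a)^\omega$ and $(na)^\omega=a^\omega$, and their mirror images.
2. For $s=P^\eta$, $c\in P$, $P'\subseteq P$, and nonempty $P''\subseteq\{s,\,a+s,\,s+b,\,a+s+b: a,b\in P\}$,
$$s=s+s=s+c+s=s^\omega=(s+c)^\omega=s^{\omega^*}=(c+s)^{\omega^*}=(P'\cup P'')^\eta .$$
3. $0^\omega=0^{\omega^*}=\{0\}^\eta=0$ and $(P\cup\{0\})^\eta=P^\eta$.

Let $\mathcal C$ be MSO-definable. Fix a morphism $\mu$ to a finite $\circledast$-monoid that recognizes $\mathcal C$ and distinguishes the three *sizes*: empty, finite nonempty, and infinite. Let $V(t)$ be the set of $\mu$-images of the instances of $t$, and let $\mathcal V$ be the set of all these *values*. Each value has a single size, and "finite" below includes the empty size. A value is *accepted* if it intersects $\mu(\mathcal C)$. Thus $\mathcal C$ meets $t$ iff $V(t)$ is accepted.

**Lemma 3.** *The operations on terms make $\mathcal V$ a computable finite $\circledast$-monoid. If $V(\mathbb D)$ denotes the product of copies of $V(1)$ along an order $\mathbb D$, then $\mu(\mathbb D)\in V(\mathbb D)$.*

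*Proof.* The value of a compound term consists of the products of an MSO-definable set of words, and this set is determined by the values of the arguments. So the operations are well defined and computable.

The axioms already hold as equalities between classes of instances. For axiom 1, regroup the summands within each maximal set of indices at finite distance from one another. For axioms 2 and 3, use the fact that $\mathbb Q$ with a partition into $n$ dense sets is unique up to isomorphism.

Finally, the pairs $(a,m)$ with $a\in m\in\mathcal V$ are closed under the four operations. By the first result of [9], they are closed under all products. ∎

We identify a term with its value when no confusion arises. Write $m\le m'$ if $m$ and $m'$ have the same size and, for every context $K$, acceptance of $K[m]$ implies acceptance of $K[m']$. This preorder is compatible with all operations. It is computable, because contexts induce a finite, computable set of maps on $\mathcal V$.

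**Lemma 4.** *An MSO-definable class has no trap iff*
$$e+z\le e^\omega+e^{\omega^*}+z,\qquad 1^\omega\le f^\omega,\qquad 1^{\omega^*}\le f^{\omega^*}\tag{$*$}$$
*for all idempotent values $e$ and infinite values $z$. In particular, the existence of a trap is decidable.*

*Proof.* The last two inequalities exclude exactly (II) and (III). A failure of the first is a trap (I), since $ne=e$. Conversely, given a trap (I), choose $n$ such that $e=nV(u)$ is idempotent. Then $e$ has the same $\omega$- and $\omega^*$-powers as $V(u)$, so the first inequality fails. ∎

## 3 Deciding satisfiability over classes without traps

Throughout this section $\mathcal C$ is MSO-definable and satisfies $(*)$. We first translate formulas into systems of tokens. We then give a sound calculus for building their runs. Finally, we show that the calculus finds a model whenever a certain first-order theory is consistent.

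### 3.1 Token systems

A *token system* has a finite ordered set $S$ of states, a finite alphabet, and a first-order sentence $\theta$ about words. Letters are *real* or *auxiliary*, and each real letter has a *birth state*. Each letter $a$ has thresholds $a(p,q)\in\mathbb N$, which vanish unless $p\le q$. The *trace* of a word is the order of its real points.

A *cut* divides a word into an initial and a final segment, either of which may be empty. An *old token* assigns a state to every cut. A token *born* at a real point assigns a state to every later cut, starting with the birth state. In both cases there are finitely many points such that cuts not separated by any of them get the same state. Across a point with letter $a$, a token makes a *move* $(p,q)$, which must satisfy $a(p,q)>0$.

A *run* is a countable family of tokens such that exactly one is born at each real point, and each move $(p,q)$ is made by at least $a(p,q)$ tokens at every point with letter $a$. A *solution* is a word satisfying $\theta$, together with a run without old tokens.

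**Lemma 5.** *From $\varphi$ one can compute a token system whose solutions have as traces exactly the orders over which $\varphi$ is satisfiable. Its sentence $\theta$ implies that any two auxiliary points are separated by a real one.*

*Proof.* **Histories.** An atom is *quiet* if every formula it observes is both a $B$-request and a $\bar B$-request. A *mode* is either a single non-quiet atom, or the set of all quiet atoms with given $\bar A$-, $B$-, and $\bar B$-requests.

Along a column, the $\bar A$-requests are constant, the $B$-requests grow, and the $\bar B$-requests shrink. An atom that is repeated in a column is quiet. So is an atom lying between two others with equal $B$- and $\bar B$-requests. Hence a column splits into nonempty convex *phases* $I_1<\dots<I_r$ with distinct modes, and the phases of non-quiet modes are singletons. The sequence $h=(q_1,\dots,q_r)$ of modes is the *history* of the column. It is empty for a last point.

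Let $P_i$ and $R_i$ be the $B$- and $\bar B$-requests of $q_i$. Let $o_i$ be its observed set if it is non-quiet, and $\emptyset$ otherwise. All three sets are empty for $i=0$ and $i=r+1$. Put
$$\mathit{New}_i=P_i\setminus(P_{i-1}\cup o_{i-1}),\qquad \mathit{Old}_i=R_i\setminus(R_{i+1}\cup o_{i+1}).$$
By induction on $i$ from each end, a column split in this way has correct $B$- and $\bar B$-requests iff the following hold for $1\le i\le r$:

- (a) $P_{i-1}\cup o_{i-1}\subseteq P_i$ and $R_{i+1}\cup o_{i+1}\subseteq R_i$;
- (b) for every $y\in I_i$, each formula of $\mathit{New}_i$ is observed in $I_i$ before $y$, and each formula of $\mathit{Old}_i$ is observed in $I_i$ after $y$.

The column then observes exactly $P_r\cup o_r$.

**The system.** The states are the pairs $(h,i)$, where $h$ satisfies (a) and $0\le i\le r+1$. For $1\le i\le r$, the state $(h,i)$ has mode $q_i$. A *step* is a move from $(h,i)$ to $(h,i+1)$.

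A real letter consists of a set $H$ of atoms, a birth state $(h,0)$, and thresholds for stationary moves in states that have a mode. These thresholds are bounded by the number of atoms. We require that:

- the $A$-requests of each atom in $H$ are $P_r\cup o_r$;
- the $\bar A$-requests of each mode in $h$ are the formulas observed in $H$;
- for each mode $q$, the thresholds of the states of mode $q$ add up to at least $|H\cap q|$, and to zero if $H\cap q=\emptyset$.

An auxiliary letter has thresholds $0$ or $1$. It may permit only steps and stationary moves in states of quiet mode. The sentence $\theta$ says that:

- some set $H$ observes $\varphi$;
- every real point is immediately followed by an auxiliary one, and auxiliary points are separated by real ones;
- there is a last point, and it permits only steps into states $(h,r+1)$;
- if a point $d$ permits a step into $(h,i)$ and $\alpha\in\mathit{New}_i$, then between $d$ and any later real point there is a real point whose set $H$ contains an atom of $q_i$ observing $\alpha$;
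- the symmetric condition holds for steps out of $(h,i)$ and $\mathit{Old}_i$.

**Correctness.** Given a compass structure observing $\varphi$, insert an auxiliary point at every cut where a column starts, changes phase, or ends. Regard the columns as tokens. Let real letters record the shadings and the truncated numbers of tokens, and let auxiliary letters record the moves that occur. This gives a solution, by (b).

Conversely, in a solution the token born at $x$ divides the real points after $x$ into nonempty phases, and the non-quiet phases are singletons. Condition (b) imposes countably many tasks. Each asks a given column to observe a given formula within a given range. By $\theta$, each task can be served at infinitely many points, so we can choose distinct points for all tasks.

At a real point with set $H$, at least $|H\cap q|$ columns have mode $q$. We map them onto $H\cap q$, respecting the one task that may be assigned to this point. Then (b) holds and the shading is $H$. The conditions on real letters give the correct $A$- and $\bar A$-requests. ∎

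A *configuration* is an element of $(\mathbb N\cup\{\infty\})^S$. It is *finite* if all its entries are. Write $c\sqsubseteq d$ if $c\le d$ and $c,d$ have the same support. By Dickson's lemma, this is a well-quasi-order.

A word *realizes* $(c,d)$ if it has a run with initial configuration $c$ and final configuration $\sqsupseteq d$. Old tokens can be duplicated, which gives two properties.

- Realization is preserved by increasing $c$ or decreasing $d$ under $\sqsubseteq$.
- Words realizing $(c,d)$ and $(d,d')$ concatenate to a word realizing $(c,d')$.

If a finite word realizes $(c,d)$ with $d$ finite, then it realizes $(c_0,d)$ for some finite $c_0\sqsubseteq c$. Indeed, finitely many tokens suffice for the thresholds, for $d$, and for the support of $c$.

### 3.2 A calculus of profiles

Let $k\ge1$ bound the quantifier rank of $\theta$. The *type* of a word is its first-order theory up to rank $k$. It determines the *content* of the word, that is, its set of letters.

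Types form a computable finite $\circledast$-monoid, and the type of a sum of words of type $\tau$ depends only on $\tau$ and on the rank-$k$ theory of the index order [18]. Hence a sum along any instance of $1^\omega$ has type $\tau^\omega$, and symmetrically for $\omega^*$. Also $\tau^\omega+\tau^{\omega^*}=\tau$ for idempotent $\tau$, since $\omega+\omega^*$ agrees with long finite orders up to rank $k$.

The *colour* of a word is the pair $(m,\tau)$, where $m$ is the value of its trace and $\tau$ is its type. A *profile* is a tuple $(m,\tau,c,d)$. It is *valid* if $m=V(t)$ for a term $t$ each of whose instances is the trace of a word of type $\tau$ realizing $(c,d)$.

Fix a content $\Delta$. A state $s$ is *stable* if $a(s,s)>0$ for all $a\in\Delta$. It is *fed* if some letter of $\Delta$ has birth state $s$ or permits a move into $s$ from another state. It is *drained* if some letter permits a move from $s$ to another state. A configuration is *calm* if its support consists of stable states. A pair $(g,g')$ is *balanced* if each stable $s$ satisfies one of the following:

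- **(B1)** $s$ is fed or $g(s)=\infty$; and $s$ is drained or $g'(s)>0$.
- **(B2)** $s$ is neither fed nor drained, and $g(s)=g'(s)\ge a(s,s)$ for all $a\in\Delta$.

*If a word has content $\Delta$ and each letter occurs infinitely often, then the two end configurations of any run on it are balanced.* Indeed, an undrained stable state is occupied at the end. An unfed state with finitely many initial tokens cannot be drained, since infinitely many tokens would leave it.

Profiles are *derived* by the following rules. Calmness and balance refer to the content of the conclusion.

- **(R1)** If a nonempty finite word of colour $(m,\tau)$ realizes $(c,d)$, derive $(m,\tau,c,d)$.
- **(R2)** From $(m,\tau,c,d)$ and $(m',\tau',d,d')$, derive their *sum* $(m+m',\tau+\tau',c,d')$. Also derive any *weakening* of a profile, obtained by increasing the initial configuration or decreasing the final one under $\sqsubseteq$.
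- **(R3)** From $(m_2,\tau,d,d)$, derive
$$\big([m_1^\omega+]\;m_2^{\omega^*}\;[+m_2^\omega],\ \ [\tau^\omega+]\;\tau^{\omega^*}\;[+\tau^\omega],\ \ g,\ g'\big)$$
provided that $(g,g')$ is balanced. The left brackets and the right brackets are independently optional. If the left ones are present, we need the further premise $(m_1,\tau,g,g)$; otherwise $g$ must be calm. If the right ones are present, $g'$ must be calm; otherwise $g'=d$.
- **(R4)** From $(m_j,\tau_j,c_j,d_j)$ for $1\le j\le n$, derive $(\{m_j\}_j^\eta,\{\tau_j\}_j^\eta,g,g')$, provided that all these configurations are calm and $(g,g')$ is balanced.

The derivable profiles are recursively enumerable. For (R1), note that a run on a finite word is given by the multiplicities of finitely many paths.

**Lemma 6.** *Every derivable profile is valid.*

*Proof.* Rules (R1) and (R2) are sound by the remarks above. For (R3) and (R4), take an instance of the term suggested by the conclusion. The premises turn its summands into words with runs, which we call *blocks*. Their sum has the stated type. We must construct a run on it from $g$ to a configuration $\sqsupseteq g'$.

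**The left brackets.** If they are present, concatenate the runs of the first $\omega$ blocks. Every token eventually keeps its state throughout a block, so the resulting final configuration is calm. Add infinitely many stationary tokens in each stable state $s$ with $g(s)=\infty$. The new final configuration still forms a balanced pair with $g'$. We rename it $g$ and remove these blocks.

In all cases, $g$ is now calm, there is no first block, and every letter occurs coinitially. If there is no last block, every letter also occurs cofinally. In (R3), each block has an immediate predecessor and, unless it is last, an immediate successor. Adjacent blocks come from the same premise.

**Pieces.** Cut the tokens of each block whenever they are in a stable state, and discard their stationary moves in stable states. Call the remaining stretches *pieces*. A birth in a stable state counts as a piece. Every piece contains a birth or a change of state. In (R3) this is because blocks have full content, and in (R4) because their initial configurations are calm.

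In (R3), consider two adjacent blocks and a non-stable state. Link the pieces that end in this state at their common boundary surjectively to those that start in it there. The premise makes this possible.

**Stable states.** Let $s$ be stable. Under (B2), let $g(s)$ old tokens stay in $s$ throughout.

Under (B1), the *sources* are $g(s)$ old tokens and the pieces ending in $s$. The *sinks* are the pieces leaving $s$ and $g'(s)$ places at the final cut. Every point and every sink has infinitely many sources before it.

Every point and every source also has a sink after it. This is clear if $g'(s)>0$. Otherwise $s$ is drained, which suffices if there is no last block. If there is a last block, then $d(s)=0$. Every token of that block that is in $s$ therefore leaves $s$ later, and each point of the block has such a token.

We can now link each source to a later sink so that every sink is used and every point is spanned by infinitely many links. To do so, enumerate these countably many requirements and satisfy each with at most one new source. Along a link, a token waits in $s$.

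**The run.** Start at each birth and each old token, and follow the links. States only increase, so this produces a token made of finitely many pieces. For the same reason, following links backwards shows that every piece and every waiting link lies on some token. Distinct pieces or links at the same point lie on distinct tokens. Hence all thresholds are met, and the final configuration is $\sqsupseteq g'$. ∎

### 3.3 Good profiles

Condition $(*)$ allows a long finite sum to be replaced by an infinite one only when something infinite follows it. We record this with a second relation. Write $m\trianglelefteq m'$ if $m+z\le m'+z$ for all infinite $z$, and one of the following holds:

- $m'=m$;
- both $m$ and $m'$ are infinite;
- $m$ is finite and nonzero, and $nf\le m'$ for some $n\geq1$.

**Lemma 7.** *The relation $\trianglelefteq$ is compatible with sums. If $0\ne m\trianglelefteq m'$, then $m^\omega\le m'^{\,\omega}$, and $m^{\omega^*}+z\le m'^{\,\omega^*}+z$ for infinite $z$. If moreover $m$ is finite, then $m^{\omega^*}\le m'^{\,\omega^*}$.*

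*Proof.* For sums, we have $m_1+m_2+z\le m_1+m_2'+z\le m_1'+m_2'+z$. The three alternatives are preserved because $f$ absorbs finite values on both sides.

For powers, assume $m'\ne m$. If $m$ is finite, $(*)$ gives $m^\omega=1^\omega\le f^\omega=(nf)^\omega\le m'^{\,\omega}$, and symmetrically for $\omega^*$. If both values are infinite, then $m+m\le m'+m$ and $m+m'\le m'+m'$. Hence
$$m^\omega\le(m'+m)^\omega=m'+(m+m')^\omega\le m'^{\,\omega},$$
$$m^{\omega^*}+z\le(m'+m)^{\omega^*}+z=(m+m')^{\omega^*}+m+z\le m'^{\,\omega^*}+z.\qquad∎$$

A profile $(m,\tau,c,d)$ is *good* if it satisfies both of the following.

- **(G1)** $(m',\tau,c,d)$ is derivable for some $m'$ with $m\trianglelefteq m'$.
- **(G2)** For every finite $d_0\sqsubseteq d$, the profile $(m',\tau,c,d_0)$ is derivable for some $m'\ge m$. If $m$ is finite, then $(c,d_0)$ is realized by a finite word of colour $(m,\tau)$.

In particular, a profile with infinite value $m$ is good if it becomes derivable when $m$ is replaced by some $m'\ge m$.

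**Lemma 8.** *Property (G1) and goodness are both preserved by sums and weakenings. If $\pi_1$ satisfies (G1) and $\pi_2$ is good with infinite value, then their sum is good.*

*Proof.* Weakenings are immediate, and (G1) for sums follows from Lemma 7. It remains to check (G2) for a sum. If $\pi_2$ has infinite value, use (G1) for $\pi_1$ and (G2) for $\pi_2$. The values satisfy $m_1+m_2\le m_1'+m_2\le m_1'+m_2'$.

If $\pi_2$ has finite value, (G2) provides a finite word. This word needs only a finite initial configuration, to which we apply (G2) for $\pi_1$. ∎

### 3.4 From nonstandard models to derivations

We use Colcombet's theorem on Ramseyan splits [10]. Let the pairs $x<y$ of a complete linear order be labelled additively in a finite semigroup $N$. Then its elements can be given *levels* in $\{1,\dots,3|N|\}$ with the following property. If the elements of a set $X$ have the same level, and no element of higher level lies between two of them, then all pairs from $X$ have the same idempotent label.

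Take a solution whose trace is in $\mathcal C$. Apply the theorem to the order of all its cuts, labelling a pair $\kappa<\lambda$ by the colour of the *segment* $(\kappa,\lambda)$ between them. We obtain a first-order structure with points, cuts, tokens, colours, and levels. It satisfies the following recursive theory $T$, where "definable" allows parameters and indicates an axiom scheme.

- **(T1)** The points and tokens form a solution. This is first-order, because a token changes state fewer than $|S|$ times.
- **(T2)** The cuts represent distinct initial segments, and every definable initial segment is represented.
- **(T3)** Colours are additive, and their second components are the actual types. One-point segments have the colours of their letters, and larger segments have nonzero value. The value of the whole word is accepted. The levels have Colcombet's property.
- **(T4)** In a segment of finite value, every nonempty definable set of cuts has a least and a greatest element.
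- **(T5)** Suppose that all pairs from a definable set $X$ of cuts have colour $\varepsilon$, and that $X$ accumulates at $\alpha$ from the right. Then $(\alpha,x)$ has colour $\varepsilon^{\omega^*}$ for all $x\in X$ above $\alpha$. The mirror statement holds with $\varepsilon^\omega$.
- **(T6)** Suppose that a segment is definably partitioned into segments, ordered densely without endpoints. If $P$ is the set of their colours and each of these colours occurs densely, then the whole segment has colour $P^\eta$.

Acceptance in (T3) follows from Lemma 3. The schemes (T5) and (T6) hold because the word is countable.

Now suppose only that $T$ is consistent. Fix a countable recursively saturated model of $T$, which exists by [2]. Its points and tokens form an actual word with an actual run. The first component of a colour, however, need not be the actual value of the trace.

From now on, cuts and colours are those of this model. By (T2), definable sets of cuts have infima and suprema. Let $c(\kappa)$ be the configuration at $\kappa$. The *profile of a segment* $(\kappa,\lambda)$ consists of its colour, $c(\kappa)$, and $c(\lambda)$.

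**Lemma 9.** *The profile of a segment of finite value satisfies (G2).*

*Proof.* Let $(\kappa,\lambda)$ be the segment, and fix a finite $d_0\sqsubseteq c(\lambda)$. For a given colour, consider the configurations $c$ such that a finite word of that colour realizes $(c,d_0)$. They form an upward closed set, and each of them lies above a finite member. So the set is generated by finitely many finite configurations.

The following property of a cut $\nu$ with $\kappa\le\nu<\lambda$ is therefore definable: some finite word with the colour of $(\nu,\lambda)$ realizes $(c(\nu),d_0)$. By (T4), the cuts from $\kappa$ to $\lambda$ are discretely ordered. The property holds at the predecessor of $\lambda$, and it passes from any cut to its predecessor by prefixing a letter. By (T4), it holds at $\kappa$. Now apply (R1). ∎

**Lemma 10.** *The profile of every segment is good.*

*Proof.* We use induction on the highest level $h$ of a cut strictly inside the segment. If there is no such cut, the segment is a single point and (R1) applies.

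Otherwise, let $X$ be the set of inner cuts of level $h$. By induction and Lemma 8, every subsegment with finitely many elements of $X$ inside it is good. So assume that $X$ is infinite. All its pairs have the same idempotent colour $\varepsilon=(e,\tau)$, and $e\ne0$ by (T3). Stability will refer to the content of $\tau$.

**The two ends.** Start at the left end of the segment, and pass repeatedly to the infimum of the elements of $X$ strictly to the right. There are two possibilities.

- *Limit end.* The process stops at a cut $\alpha$ at which $X$ accumulates from the right. Each token present at $\alpha$ keeps its state across some segment of colour $\varepsilon$. Hence $c(\alpha)$ is calm.
- *Discrete end.* The set $X$ begins with consecutive elements $x_0<x_1<\cdots$. Choose $i<j$ with $c(x_i)\sqsubseteq c(x_j)$, and put $\alpha=x_i$. Then $(e,\tau,c(\alpha),c(\alpha))$ is good.

At the right end we similarly find a cut $\gamma$. In the limit case, $X$ accumulates at $\gamma$ from the left and $c(\gamma)$ is calm. In the discrete case, we let $\gamma=\max X$, which has infinitely many consecutive predecessors in $X$.

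Only finitely many elements of $X$ lie outside $[\alpha,\gamma]$. It therefore suffices to treat $(\alpha,\gamma)$, and we restrict $X$ to $[\alpha,\gamma]$.

**Case 1: $X$ has arbitrarily long sequences of consecutive elements.** Let $Y$ consist of the elements of $X$ with infinitely many consecutive predecessors in $X$. By recursive saturation, $Y$ is nonempty.

The set $c(Y)$ is closed under suprema of $\sqsubseteq$-chains. Indeed, if $d$ is such a supremum, the conditions $y\in Y$ and $c(y)=d$ form a recursive, finitely satisfiable set of formulas. So every element of $c(Y)$ lies below a maximal one. By Dickson's lemma, there are finitely many maximal elements.

Choose $y_0\in Y$ with $c(y_0)$ maximal, and with $c(y_0)\sqsupseteq c(\gamma)$ if the right end is discrete. Given $y_j$, let $y_j^-\in Y$ be its predecessor in $X$. Choose $y_{j+1}\in Y$ with $c(y_{j+1})$ maximal and $\sqsupseteq c(y_j^-)$. The profile $(e,\tau,c(y_{j+1}),c(y_j))$ is good, since it weakens the profile of $(y_j^-,y_j)$.

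Some configuration $d=c(y)$, with $y\in Y$, recurs in this sequence. By Lemma 8, $(e,\tau,d,d)$ is good. If the right end is discrete, $(e,\tau,d,c(\gamma))$ is good too.

By (G1), we can derive $(e_2,\tau,d,d)$ with $e\trianglelefteq e_2$. If the left end is discrete, we can also derive $(e_1,\tau,c(\alpha),c(\alpha))$ with $e\trianglelefteq e_1$. In that case put $v=e^\omega$ and $v'=e_1^\omega$, and otherwise put $v=v'=0$. By Lemma 7, $v\le v'$.

The pairs $(c(\alpha),c(\gamma))$ and $(c(\alpha),d)$ are balanced, because every letter occurs infinitely often in $(\alpha,\gamma)$ and in $(\alpha,y)$. We apply (R3), using the left brackets exactly when the left end is discrete. The resulting types will agree with those of the segments, by (T5) and $\tau^\omega+\tau^{\omega^*}=\tau$.

*Suppose the right end is a limit.* Rule (R3) derives the profile of $(\alpha,\gamma)$ with its value $m$ replaced by $m'=v'+e_2^{\omega^*}+e_2^\omega$. By (T5), $m$ is $e^{\omega^*}+e^\omega$ if the left end is a limit, and $e^\omega=e+e^\omega$ if it is discrete. In both cases, $(*)$ and Lemma 7 give
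$$m\le v+e^{\omega^*}+e^\omega\le m'.$$
So the profile is good.

*Suppose the right end is discrete.* Let $\pi$ be the profile of $(\alpha,y)$. Its value $m$ is $e^{\omega^*}$ if the left end is a limit, and $e$ if it is discrete. Rule (R3) derives $\pi$ with $m$ replaced by $m'=v'+e_2^{\omega^*}$. For infinite $z$, we have
$$m+z\le v+e^{\omega^*}+z\le m'+z .$$
If $m$ is finite, then $e$ is finite and the left end is discrete, so $m'\ge e^\omega+e^{\omega^*}=f$. Hence $m\trianglelefteq m'$ in all cases, and $\pi$ satisfies (G1).

The profile of $(\alpha,\gamma)$ is the sum of $\pi$ and the good profile $(e,\tau,d,c(\gamma))$. It therefore satisfies (G1). For (G2) there are three possibilities.

- If $e$ is infinite, use the last statement of Lemma 8.
- If $e$ is finite and the left end is a limit, then $m\le m'$ by Lemma 7. So $\pi$ is good, and Lemma 8 applies.
- If $e$ is finite and the left end is discrete, then $(\alpha,\gamma)$ has finite value $e$, and Lemma 9 applies.

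**Case 2: sequences of consecutive elements of $X$ have length at most some $r$.** Both ends are then limits. Call two points of $(\alpha,\gamma)$ equivalent if finitely many elements of $X$, and hence at most $r$, separate them. This is a definable equivalence with convex classes. Each class is a good segment.

Inequivalent points are separated by infinitely many elements of $X$. Some point between them is thus separated from each by more than $r$ elements. Hence the classes are densely ordered, and for the same reason there is no first or last class. It follows that $X$ accumulates at both boundaries of each class from outside. So the configurations at these boundaries are calm.

Choose an open interval between two classes whose set $P$ of class colours is minimal. Every colour of $P$ occurs densely in it. The set $X$ accumulates at both ends of this interval from inside. By (T5) and (T6),
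$$P^\eta=\varepsilon^{\omega^*}+\varepsilon^\omega ,$$
which is also the colour of $(\alpha,\gamma)$.

Choose one class for each colour in $P$. Apply (G2) to it with any finite final configuration below the actual one; this configuration is still calm. The pair $(c(\alpha),c(\gamma))$ is calm and balanced. So (R4) derives the profile of $(\alpha,\gamma)$ with its value replaced by one that is at least as large. The profile is therefore good. ∎

**Theorem 11.** *Satisfiability for $A\bar AB\bar B$ is decidable over every MSO-definable class of countable orders that has no trap.*

*Proof.* We run two searches in parallel. The first looks for a derivable profile $(m,\tau,c,d)$ in which $m$ is accepted, $\tau$ implies $\theta$, and $c$ is the zero configuration. If it succeeds, $\varphi$ is satisfiable over $\mathcal C$, by Lemmas 5 and 6. The second looks for a contradiction from $T$. If it succeeds, $\varphi$ is not satisfiable over $\mathcal C$.

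If the second search never succeeds, then $T$ is consistent. By Lemma 10, the whole word of our model has a good profile, and its value is accepted. Property (G2) then shows that the first search succeeds. ∎

## 4 Undecidability over classes with traps

### 4.1 Encoding instances and executions

Any interval can be reached from any other in at most two steps, so $A\bar AB\bar B$ has a universal modality. A set of points can be coded by two letters, which record membership of the left and of the right endpoint. Their agreement is expressible, with a last point recognized by $[A]\bot$.

By introducing such a set for every subformula with one free variable, we can express any two-variable first-order sentence using auxiliary letters, as in [6]. Its binary atoms may include proposition letters on $[x,y]$. By nesting $\langle B\rangle$, they may also say that the points between $x$ and $y$ contain a given finite sequence of labels as a subsequence.

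Any partition of a countable order into convex classes consists of the maximal convex sets on which some bit is constant. To define the bit, alternate it on adjacent classes, and make both values dense where there are no adjacent classes. Thus "in the same class" and "in adjacent classes" are among our atoms. So is "some class with a given label lies strictly between the classes of $x$ and $y$".

Delete the subterms whose instances are empty, and use one bit to delimit the copies of each remaining subterm. All clauses of Definition 1 are then expressible. Hence a formula can say that the order is an instance of a given context, and can impose conditions on each copy of the hole.

A *reset machine* has a finite control and counters over $\mathbb N$, with instructions that increment, decrement, or reset a counter. A decrement is blocked at zero. An *execution* on a set of marked points is a labelling by instructions such that:

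- adjacent marked points have matching control states;
- decrements are mapped injectively to earlier increments of the same counter, with no reset of that counter in between.

Executions are expressible separately in each copy of the hole. A letter $p$ marks the intervals from increments to decrements. The modality $\langle\bar A\rangle$ provides such an interval for each decrement, and $\neg(p\wedge\langle B\rangle p)$ gives injectivity. Along a finite or $\omega$-sequence of adjacent marked points, once every counter has been reset, an execution is an ordinary run with finite counter values.

### 4.2 The reductions

**Theorem 12.** *Satisfiability for $A\bar AB\bar B$ is undecidable over every class of countable orders that has a trap.*

*Proof.* **A machine with a budget.** Let $M$ be a deterministic Minsky machine with counters $c_1,c_2$, started at zero. Following the usual budget technique [12, 15], we build a reset machine $R$ with further counters $b,b',c_0$. To *move* a unit means to decrement one counter and then increment another. After an initial *loading phase*, which increments $b$, the machine repeats the following round.

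1. Simulate $M$ from its initial state. At every step, move a unit from $b$ to $c_0$. Simulate increments and decrements of $c_i$ by moves from and to $b$, and a successful zero test by a reset.
2. When $M$ halts, move any number of units from $b,c_0,c_1,c_2$ to $b'$, and reset these four counters. Then move any number of units back to $b$, and reset $b'$.

If $M$ halts, a sufficiently large load gives an infinite run with infinitely many rounds.

Conversely, consider an infinite run beyond the loading phase, from any finite configuration. The total of the counters, measured between moves, never increases. So every round is finite, and eventually the total is constant. From then on only zero counters are reset. A complete round is therefore a faithful halting computation of $M$.

**Trap (II).** Our formula says that the order is an instance of $K[1^\omega]$, and that each copy of the hole satisfies one of two conditions:

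- it is an instance of $f^\omega$; or
- a nonempty final segment of it carries an execution of $R$, with all points marked, in which rounds begin cofinally.

If $M$ halts, the formula holds on any instance of $K[1^\omega]$, since a copy that is not an instance of $f^\omega$ ends with a segment of type $\omega$. Conversely, suppose it holds over an order in $\mathcal C$. Some copy is not an instance of $f^\omega$, so it ends with a segment of type $\omega$ carrying infinitely many rounds. Each round resets every counter, so we obtain an ordinary infinite run. Hence $M$ halts.

**Trap (III).** Boundedness is undecidable for reset Petri nets [12]. It is therefore undecidable whether a given counter $b$ of a reset machine $W$ takes unbounded values on runs from the initial configuration. With new counters $d,d'$, consider the machine that repeats the following round.

1. Reset $d'$ and all counters of $W$, and run $W$ from its initial state for any number of steps.
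2. Any number of times, decrement both $d$ and $b$ and increment $d'$.
3. Reset $d$, decrement $d'$, and move any number of units from $d'$ to $d$.

Our formula says that the order is an instance of $K[1^{\omega^*}]$. It also says that each copy of the hole either is an instance of $f^{\omega^*}$, or has a nonempty initial segment carrying an execution, with all points marked, in which rounds begin coinitially.

If the formula holds over an order in $\mathcal C$, some copy has an initial segment of type $\omega^*$ carrying infinitely many rounds. All counter values there are finite. The value of $d$ after a round is smaller than its value before the round, and smaller than the value of $b$ reached in step 1. So $d$ grows without bound towards the past, and $b$ is unbounded.

Conversely, if $b$ is unbounded, the $j$-th round from the right can take $d$ from $j$ to $j-1$. The formula then holds on any instance of $K[1^{\omega^*}]$.

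**Trap (I).** We may assume that $\mathcal C$ has no trap (III), and that $z$ has no empty subterms.

We first arrange that every instance of $z$ contains an ascending $\omega$-sequence. This is already so if $z$ contains an $\omega$-power or a shuffle. Otherwise it contains the $\omega^*$-power of a finite term, which has the same instances as $1^{\omega^*}$. Replace this subterm by $f^{\omega^*}$. The class still meets every $K[nu+z]$, since there is no trap (III). No new instances have been added, so we still have a trap (I).

Our formula says that each copy of the hole is a sum of instances of $u$, along a discrete order with both endpoints, followed by an instance of $z$. One point is marked in each instance of $u$. The marked points in the instance of $z$ have a first element, and each has a next one. The marked points carry an execution of $R$, whose loading phase occupies exactly the marks in the instances of $u$.

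If $M$ halts, the formula holds on an instance of $K[nu+z]$ for large $n$. Conversely, suppose it holds over an order in $\mathcal C$. This order is not an instance of $K[u^\omega+u^{\omega^*}+z]$, so some copy of the hole has finitely many instances of $u$. The first $\omega$ marks of this copy form an infinite run of $R$ with a finite load. Hence $M$ halts. ∎

**Corollary 13.** *Satisfiability for $A\bar AB\bar B$ is decidable over each of the following classes:*

1. *the countable models of any given existential MSO sentence;*
2. *the scattered orders, either countable or of arbitrary cardinality;*
3. *the finite orders;*
4. *the orders $\mathbb Q+n$, for $n\in\mathbb N$.*

*It is undecidable over $\omega$, over $\omega^*$, over $\mathbb Z$, over the countable ordinals, and over the orders $n+\mathbb Q$, for $n\in\mathbb N$.*

*Proof.* (1) Expand instances by witnesses for the sentence and by equivalences that delimit the copies of subterms. The required properties are first-order. In a countable recursively saturated model, no copy of the hole ends with $\omega$ or begins with $\omega^*$. This excludes (II) and (III). For (I), compactness makes the number of instances of $u$ infinite in every copy.

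(2) The class meets a term iff the term has no shuffle with nonempty instances. The replacements in Definition 2 preserve this property. For arbitrary cardinalities, take a countable elementary submodel, which is still scattered.

(3) The class meets no infinite term.

(4) These orders have no infinite discrete convex subset, which excludes (II) and (III). Consider an instance of $K[2u+z]$ in the class, with $u$ nonempty. The instances of $u$ lie in the dense part. All instances of a term agree on the existence of endpoints, so they have a common order type, which is $\mathbb Q$, $1+\mathbb Q$, or $\mathbb Q+1$. Each of these is isomorphic both to two copies of itself and to its sum along $\omega+\omega^*$. So the same order is an instance of $K[u^\omega+u^{\omega^*}+z]$.

For the negative claims, $\omega$ and the ordinals have a trap (II) with $K=\square$, and $\mathbb Z$ has one with $K=1^{\omega^*}+\square$. The order $\omega^*$ has a trap (III) with $K=\square$. The orders $n+\mathbb Q$ have a trap (I) with $K=\square$, $u=1$, and $z=\{1\}^\eta$. ∎

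## 5 The fragments containing $AB\bar B\bar L$

Two further facts complete the classification. They adapt the witness argument of [7, 8] and tiling-style arguments such as those of [3]. We include proofs because we need them for arbitrary classes.

**Proposition 14.** *Satisfiability for $AB\bar B\bar L$ is decidable over every MSO-definable class of countable orders.*

*Proof.* Define atoms and compass structures with $\bar L$ in place of $\bar A$. We construct an MSO sentence. For each subformula $\alpha$, it guesses sets of points $A_\alpha$ and $L_\alpha$. A labelling of column $x$ is *legal* if:

- its $B$- and $\bar B$-requests are correct;
- $\alpha$ is an $A$-request at $[x,y]$ iff $y\in A_\alpha$, and an $\bar L$-request iff $x\in L_\alpha$;
- it observes $\alpha$ somewhere iff $x\in A_\alpha$;
- if it observes $\alpha$ at $[x,y]$, then all points after $y$ are in $L_\alpha$.

Legality is MSO-definable. We need a legal labelling of every column such that $\varphi$ is observed, and every $z\in L_\alpha$ has a *witness*: a column that observes $\alpha$ before $z$.

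In a compass structure, the set of witnesses shrinks as $z$ decreases. So, for each $\alpha$ with $L_\alpha\neq\emptyset$, either one column is a witness for all $z\in L_\alpha$, or each such $z$ has infinitely many witnesses.

Our sentence says that every column has a legal labelling. It guesses boundedly many legally labelled columns, one to observe $\varphi$ and one for each $\alpha$ of the first kind, with equal labellings where they coincide. For the other $\alpha$, it says that each $z\in L_\alpha$ has infinitely many columns that admit a legal witnessing labelling. These conditions are also sufficient, since the countably many remaining requirements can be assigned distinct columns. Satisfiability of the sentence over $\mathcal C$ is decidable by [9]. ∎

**Proposition 15.** *Suppose that, for every $n$, a class $\mathcal C$ contains an order with at least $n$ points. Then adding any of $D,\bar D,O,\bar O,E,\bar E$ to $AB\bar B\bar L$ makes satisfiability over $\mathcal C$ undecidable.*

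*Proof.* Since $\langle D\rangle=\langle B\rangle\langle E\rangle$ and $\langle\bar D\rangle=\langle\bar B\rangle\langle\bar E\rangle$, we may assume that the added relation $R$ is one of the first four.

Take a deterministic Turing machine with empty input that can halt only on its first tape cell. We write a formula that is satisfiable over all sufficiently large orders if the machine accepts, and over no order if it rejects. This suffices, because acceptance and rejection are recursively inseparable.

The formula is evaluated at an interval followed by at least two points, where the universal modality is definable. Sets of non-last points are coded by letters that are constant on columns, and are read at right endpoints by $\langle A\rangle$. Using $\langle A\rangle$ and $\langle B\rangle$, we describe a set of marked points with a first element, in which every non-last element has a next one. Its initial part consists of successive *blocks* of *cells*. Each block has flagged first and last cells and a parity, and is followed by two padding marks. Another block, of the opposite parity, follows unless the block is flagged as final.

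Each cell $x$ of a non-final block of parity $j$ starts exactly one interval labelled $p_j$. This interval ends at a cell $g(x)$ of the next block, and $p_j$ holds nowhere else.

Let $y$ be a cell of that next block, or a padding mark on either side of it. Then $\langle R\rangle p_j$ holds at $[x,y]$ iff some $x'$ in the block of $x$ satisfies $x\prec x'$ and $g(x')\prec' y$. Here $(\prec,\prec')$ is $(<,<)$, $(>,>)$, $(<,>)$, or $(>,<)$ for $R=D,\bar D,O,\bar O$, respectively. The other $p_j$-intervals play no role, since they are disjoint from $[x,y]$.

We require that $g(x)$ have a first and a second marked $\prec'$-successor, $y_1$ and $y_2$. Both are identifiable in column $x$ by $\langle B\rangle$ and $\langle\bar B\rangle$. We further require that:

- $\neg\langle R\rangle p_j$ holds at $[x,y_1]$;
- $\langle R\rangle p_j$ holds at $[x,y_2]$, unless $x$ is $\prec$-last in its block;
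- $g$ maps the $\prec$-first and $\prec$-last cells to the $\prec'$-first and $\prec'$-last cells.

The first condition makes $g$ strictly monotone. The second then makes it map adjacent cells to adjacent cells.

Label each cell with a window of three tape cells. Require adjacent windows to agree, the first block to describe the initial configuration, and $g$ to respect the transition rule. For $O$ and $\bar O$, successive tapes are written in opposite directions. Forbid the head at the far end of a block, and forbid the rejecting state everywhere. Require a final block to have the accepting state on its first tape cell.

An accepting computation fits into any sufficiently large order. Conversely, in any model, induction shows that the cells of the $i$-th block at finite distance from the start of the tape describe the $i$-th configuration. So the machine cannot reject. ∎

Since $\langle L\rangle=\langle A\rangle\langle A\rangle$ and $\langle\bar L\rangle=\langle\bar A\rangle\langle\bar A\rangle$, Lemma 4, Theorems 11 and 12, and the last two propositions give the classification.

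**Theorem 16.** *Let $\mathcal C$ be an MSO-definable class of countable linear orders.*

1. *Satisfiability for $A\bar AB\bar B$ is decidable over $\mathcal C$ if and only if $\mathcal C$ has no trap. Which case holds is decidable from a sentence defining $\mathcal C$.*
2. *Suppose that $\mathcal C$ contains orders of unbounded size. Up to definable modalities, there is then a greatest fragment of HS that contains $AB\bar B\bar L$ and is decidable over $\mathcal C$. It is $AB\bar B\bar L$ itself if $\mathcal C$ has a trap, and $A\bar AB\bar B$ otherwise.*

## 6 Conclusions

We have determined when $AB\bar B\bar L$ is a maximal decidable fragment of HS, for all MSO-definable classes of countable orders of unbounded size. Infinite chains alone do not make $\langle\bar A\rangle$ harmful. Undecidability arises exactly when the class prevents certain finite stretches of time from being replaced by infinite ones.

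Our procedure combines two searches and gives no complexity bound. No primitive recursive bound is possible in general, already over finite orders [16], but the complexity over scattered orders remains open. It is also open whether similar criteria exist for classes of uncountable orders, and for the fragments of HS that do not contain $AB\bar B\bar L$.
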